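# LIMITS OF OPTIMIZING INPUT DATA ACQUISITION FROM FEW DESIGN POINTS: TIGHT BOUNDS FOR NORMAL INPUTS AND CONVEX FAVORABLE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In ranking and selection under input uncertainty, the best way to divide data collection among $L$ sources depends on the set of input parameters at which the true optimum remains optimal. This favorable set has to be learned by simulation. We determine what fraction of the optimal posterior convergence rate can be guaranteed after simulating at $N$ parameter values. The inputs are normal with known variances, and the favorable set is convex with polynomially bounded aspect ratio. The procedure is given the true parameter and exact simulation means, and its computation is not counted. For large $L$ and $L^3\le N\le e^L$, the best fraction is of order $\sqrt{\log N/(L\log(eL/\log N))}$, so a constant fraction requires exponentially many design points. For $N=L^c$ with $c>1$ and $2c$ not an integer, the best deterministic design attains $(2+o(1))\sqrt{(\lfloor 2c\rfloor-1)/L}$. If also $c>3$, the best randomized sequential design attains $(2+o(1))\sqrt{\lfloor 2c\rfloor/L}$.

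## 1 INTRODUCTION

A simulation model of a supply chain or a service network may have hundreds of input distributions, each fitted to its own data. Errors in a few of them may reverse the ranking of the competing solutions, while errors in the rest hardly matter. A decision-maker who can buy more data would like the simulator to reveal which sources are worth paying for.

Kim and Song (2022) formalize this question for ranking and selection (R&S). They estimate the optimum by the *most probable best* (MPB) and derive the exponential rate at which its posterior probability of being optimal tends to one. The sampling ratios that maximize this rate depend on the *favorable set* of the optimum. Their procedure learns that set on a product grid, whose size is exponential in the number of sources $L$, and then solves a linear program (LP). They note that the continuous problem is difficult in the absence of structure such as linearity or convexity. This paper asks how far the grid can be reduced when convexity is granted.

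Several studies balance input data against simulation, including Ungredda et al. (2022) and Wang and Zhou (2025). The closest is Song and Kim (2025). They approach the optimal ratios on a finite parameter set by simulating at every element. For a continuous parameter, they interpolate from design points and prove consistency. To our knowledge, no earlier result bounds the number of design points needed for a given fraction of the optimal rate.

The problem also has relatives outside simulation. The max-min allocation goes back to Chernoff (1959). For normal inputs and a centered ellipsoidal favorable set, it is the Pietsch factorization problem, which Tropp (2008) solves when the ellipsoid is given explicitly. Brieden et al. (2001) show that polynomially many oracle calls approximate the Euclidean radii of a convex body only to a factor of order $\sqrt{L/\log L}$. That limits how well a rate can be *evaluated*. It does not limit how well ratios can be *chosen*, because bodies with very different rates can share the same optimal ratios.

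We solve the problem of choosing the ratios for normal inputs and convex favorable sets of polynomial aspect ratio, given the true parameter and exact means. First, we find the order of the attainable fraction of the optimal rate for design sizes from $L^3$ to $e^L$. Second, we show that the LP of Kim and Song attains this order when it is solved on a sparse design and its solution is averaged with equal allocation. Third, for $L^c$ design points we find the leading constant, which is a step function of $c$. We obtain it away from the jumps, for $c>1$ with deterministic designs and for $c>3$ with randomized ones.

Our hard instance combines two known devices. One is a ball with a hidden modification, as in oracle lower bounds for radii. The other is a hidden set of about $\sqrt L$ coordinates, as in Goemans et al. (2009) and Svitkina and Fleischer (2011). Our sequential design follows the plan of finding a seed and extending it, which Rácz and Schiffer (2020) use for planted cliques.

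Section 2 defines the problem, and Section 3 states the main theorems. Section 4 constructs the hard instance, and Section 5 gives the matching designs. Section 6 discusses the assumptions. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

There are $k$ solutions with continuous mean responses $y_1(\theta),\dots,y_k(\theta)$. Solution $i_0$ is the unique minimizer at the true parameter $\theta_0$. Its favorable set is
$$K=\{\theta\in\Theta: y_{i_0}(\theta)\le y_i(\theta)\text{ for all }i\},$$
and $\Theta\setminus K$ is its adversarial set.

We place the origin at $\theta_0$. Write $[L]=\{1,\dots,L\}$, $\|\cdot\|$ for the Euclidean norm, and $B$ for its unit ball. For a vector $v$, let $v(A)=\sum_{\ell\in A}v_\ell$. Fix $\kappa\ge1/2$ and put $R=L^\kappa$.

**Assumption 1** Source $\ell$ generates independent $N(\theta_\ell,1)$ observations, and $\Theta=[-2R,2R]^L$.

**Assumption 2** The set $K$ is convex, and $B\subseteq K\subseteq RB$.

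Suppose the prior density is bounded above and away from zero, every source is sampled infinitely often, and the sampling ratios converge to $\beta$. By Theorem 2 of Kim and Song (2022), the posterior probability that the MPB is suboptimal after $m$ observations is $\exp\{-m\Gamma(\beta)+o(m)\}$, where
$$\Gamma(\beta)=\inf_{x\in\Theta\setminus K}\ \frac12\sum_{\ell=1}^L\beta_\ell x_\ell^2 .$$
We define the *efficiency* of $\beta$ as
$$\operatorname{eff}(\beta)=\Gamma(\beta)\big/\max_{\beta'}\Gamma(\beta'),$$
where the maximum is over probability vectors. Equal allocation needs no simulation and has efficiency at least $1/L$.

A *procedure* is told $\theta_0$, $i_0$ and $R$. It chooses at most $N$ design points in $\Theta$, one after another, and observes all $k$ means exactly at each. It then returns $\beta$. We call it *deterministic* if it chooses its design points without randomization; its output may still be randomized.

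Let $\rho(L,N)$ be the supremum of those $r$ for which some procedure achieves $\mathrm P\{\operatorname{eff}(\beta)\ge r\}\ge1/2$ on every instance satisfying Assumptions 1 and 2. Define $\rho_{\rm det}(L,N)$ in the same way for deterministic procedures.

Our analysis uses a geometric form of the efficiency. Let $W=\{w:\langle w,x\rangle\le1\text{ for all }x\in K\}$. For $v\in(0,\infty)^L$, put
$$E(v)=\Big\{x:\sum_\ell v_\ell x_\ell^2\le1\Big\},\qquad C(v)=\max_{w\in W}\sum_\ell \frac{w_\ell^2}{v_\ell}.$$
Let $u$ minimize $\|v\|_1$ subject to $E(v)\subseteq K$, and let $M=\|u\|_1$.

**Lemma 1** Under Assumptions 1 and 2, $\operatorname{eff}(\beta)=M/C(\beta)$ if all $\beta_\ell>0$, and $\operatorname{eff}(\beta)=0$ otherwise. Moreover, $u_\ell\ge R^{-2}$ and $M\le L$. For all $w\in W$ and $A\subseteq[L]$,
$$\sum_\ell w_\ell^2/u_\ell\le1,\qquad \sum_{\ell\in A}|w_\ell|\le\sqrt{u(A)}.\tag{1}$$

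## 3 ASYMPTOTIC PROPERTIES OF THE ATTAINABLE EFFICIENCY

Assumptions 1 and 2 are in force in Sections 3–5. Theorem 1 describes the tradeoff between design size and efficiency.

**Theorem 1** Let $L$ be sufficiently large, depending only on $\kappa$. For $L^3\le N\le e^L$, put $t_0=\log N/\log(eL/\log N)$. Then
$$\frac1{320}\sqrt{\frac{t_0}{L}}\ \le\ \rho_{\rm det}(L,N)\ \le\ \rho(L,N)\ \le\ 80\sqrt{\frac{t_0}{L}}.$$

Hence, guaranteeing any constant fraction of the optimal rate takes $e^{\Omega(L)}$ design points, despite convexity and exact means. Polynomial designs give efficiency of order $L^{-1/2}$. Theorem 2 identifies the constant.

**Theorem 2** Fix $c>1$ such that $2c$ is not an integer. Then
$$\lim_{L\to\infty}\sqrt L\,\rho_{\rm det}(L,L^c)=2\sqrt{\lfloor2c\rfloor-1},\qquad \limsup_{L\to\infty}\sqrt L\,\rho(L,L^c)\le2\sqrt{\lfloor2c\rfloor}.$$
If also $c>3$, then $\lim_{L\to\infty}\sqrt L\,\rho(L,L^c)=2\sqrt{\lfloor2c\rfloor}$.

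For example, a deterministic procedure gains nothing to first order when its budget grows from $L^{1.01}$ to $L^{1.49}$. At $L^{1.51}$ it gains a factor of $\sqrt2$. For $c>3$, randomization is worth exactly one half in the exponent of the design size.

## 4 LIMITS ON LEARNING THE ADVERSARIAL SET

Two solutions with convex mean responses suffice for the impossibility results. For $1\le\tau\le\sqrt L$ and $\xi\in\{-1,0,1\}^L$, let
$$y_1(x)=\max\{\tau\|x\|,\ \langle\xi,x\rangle\},\qquad y_2(x)=\sqrt L.\tag{2}$$
Then $i_0=1$, and $K$ is a ball intersected with a half-space. It satisfies Assumption 2. Let $S$ be the support of $\xi$.

**Lemma 2** In instance (2), every nonempty $S'\subseteq S$ satisfies
$$\operatorname{eff}(\beta)\le\frac{\tau^2L+|S|^2}{|S'|^2}\,\beta(S').$$

When $|S|$ is near $\tau\sqrt L$, good ratios must therefore concentrate on $S$. However, a design point $x$ distinguishes the instance from the one with $\xi=0$ only if $\langle\xi,x\rangle>\tau\|x\|$. For a random sparse $\xi$ this is rare, which leads to the next two results.

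**Proposition 1** For real $1\le t<L/8$, if $N\le(L/(8t))^{t/2}$, then $\rho(L,N)\le40\sqrt{t/L}$.

**Proposition 2** Fix an integer $t\ge1$ and $c>0$. If $c<(t+1)/2$, then $\limsup_L\sqrt L\,\rho(L,L^c)\le2\sqrt t$. If $c<(t+2)/2$, then $\limsup_L\sqrt L\,\rho_{\rm det}(L,L^c)\le2\sqrt t$.

## 5 OPTIMAL DESIGNS FOR INPUT DATA ACQUISITION

The designs in this section perturb at most $t$ input parameters at a time. They use only whether each design point lies in $K$.

Fix $0<\varepsilon<1$. For each nonempty $T\subseteq[L]$, take an $\varepsilon$-net of the unit sphere of $\mathbb R^T$ consisting of at most $(1+2/\varepsilon)^{|T|}$ unit vectors. Let $D(v,T)$ consist of the points with coordinates $z_\ell/\sqrt{v_\ell}$ on $T$ and zero elsewhere, as $z$ ranges over the net. We say that $v$ *passes* $T$ if $D(v,T)\subseteq K$, and *fails* $T$ otherwise.

**Lemma 3** If $v\ge u$ coordinatewise, then $v$ passes every $T$. If $v$ passes $T$, then $\sum_{\ell\in T}w_\ell^2/v_\ell\le(1-\varepsilon)^{-2}$ for all $w\in W$.

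### 5.1 The Linear Program on a Sparse Design

Take $\varepsilon=1/2$ and an integer $1\le t\le L$. Consider all vectors $v=an/L$ such that

- $n$ has positive integer entries and $\|n\|_1\le2L$;
- $a=2^jL/R^2$ for an integer $0\le j\le\lceil2\log_2R\rceil$.

Let $D$ be the union of $D(v,T)$ over these $v$ and all $T$ of size $t$.

**Algorithm 1** Sparse LP Rule

1. Simulate at every point of $D$.
2. Find a probability vector $\hat\beta$ that maximizes $\min_{x\in D\setminus K}\sum_\ell\hat\beta_\ell x_\ell^2$. If $D\subseteq K$, take any probability vector.
3. Return $\beta_\ell=(\hat\beta_\ell+1/L)/2$.

Step 2 is LP (5) of Kim and Song (2022), with $D$ in place of their grid.

**Proposition 3** We have $|D|\le(2\log_2R+2)(9L/t)^{2t}$, and Algorithm 1 has efficiency at least $\frac1{22}\sqrt{t/L}$.

### 5.2 Deterministic Design

To obtain the exact constant, fix an integer $t\ge1$ and $0<\varepsilon<1/4$, and let $L\to\infty$. Put
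$$h=\log L,\qquad s=\lceil\sqrt L/h\rceil,\qquad b=\lceil\sqrt L/h^5\rceil.$$

A *candidate* is a vector whose entries are at most $2L$ and of the form $R^{-2}(1+\varepsilon)^j$ for integers $j\ge0$. To *examine* a set $T$ with $|T|\le t$ is to simulate at $D(v,T)$ for all candidates $v$. Each entry has $O(h)$ possible values, so this takes $O(h^t)$ design points. We always begin by examining all singletons.

At any later time, the *incumbent* is a candidate that minimizes
$$\Phi(v)=\sum_\ell\sqrt{v_\ell}+\varepsilon\sqrt{L\|v\|_1}$$
among those that pass every examined set. It exists because $u$, rounded up to a candidate, passes every set. An incumbent $v$ is converted to sampling ratios by
$$\beta_\ell=(1-2\varepsilon)\frac{\sqrt{v_\ell}}{\sum_j\sqrt{v_j}}+\varepsilon\frac{v_\ell}{\|v\|_1}+\frac\varepsilon L.\tag{3}$$

For the analysis, let $H=\{\ell:u_\ell>M/(h\sqrt L)\}$, so that $|H|\le h\sqrt L$. An *obstruction* to $v$ is a set $S\subseteq H$ of size $s$ such that $v$ fails every $t$-subset of $S$.

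**Lemma 4** For $L$ sufficiently large, depending only on $t$ and $\varepsilon$, if an incumbent has no obstruction, then (3) has efficiency at least $(2-O(\varepsilon))\sqrt{t/L}$. The implied constant is absolute.

We remove obstructions with Turán's block construction. To *scan* $A\subseteq[L]$, split it into $b$ blocks of size at most $\lceil|A|/b\rceil$ and examine every $t$-subset of every block. This examines at most $b\lceil|A|/b\rceil^t$ sets. An obstruction $S$ to any later incumbent has fewer than $t$ elements in each block, so
$$|S\cap A|\le tb.\tag{4}$$

**Proposition 4** For large $L$, scanning $[L]$ and applying (3) to the incumbent uses a fixed design of at most $L^{(t+1)/2+o(1)}$ points and has efficiency at least $(2-O(\varepsilon))\sqrt{t/L}$.

### 5.3 Sequential Sampling Rule

A randomized procedure can locate smaller sets to scan. We say that $v$ fails a tuple in $[L]^t$ if it fails the set of its entries. For a prefix $\mathbf a\in[L]^j$, $0\le j\le t$, let $d(\mathbf a)$ be the fraction of its completions to $[L]^t$ that $v$ fails. Put $\lambda=L^{3/(2t)}$.

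**Algorithm 2** Sequential Rule

1. Examine all singletons and the entry sets of $\lceil L^{t/2}h^2\rceil$ independent uniform tuples.
2. Perform $\lceil h^4\rceil$ rounds. In each, let $v$ be the incumbent at the start of the round.
   - (a) Test $v$ on $\lceil(L/s)^th^2\rceil$ new uniform tuples. Collect the distinct prefixes, of lengths $0,\dots,t-1$, of those it fails.
   - (b) For each collected prefix $\mathbf a$, of length $j$, and each $\ell\in[L]$, estimate $d(\mathbf a,\ell)$ from $\lceil\lambda^{t-j-1}h^2\rceil$ independent uniform completions. Let $\hat A(\mathbf a)$ contain those $\ell$ whose estimate is at least $\lambda^{j+1-t}/2$.
   - (c) Scan each $\hat A(\mathbf a)$ that has at most $4L/\lambda$ elements.
3. Choose a round uniformly at random and apply (3) to its $v$.

**Proposition 5** Fix $t\ge6$ and $c>t/2$. With probability tending to one, uniformly over instances, Algorithm 2 uses at most $L^c$ design points and has efficiency at least $(2-O(\varepsilon))\sqrt{t/L}$.

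## 6 SCOPE OF THE RESULTS

A procedure that knows $\theta_0$ and the exact means can generate its own input data and normal simulation errors of known variance. Hence, the upper bounds on $\rho$ also apply to the limiting ratios of procedures that must estimate these quantities from black-box outputs. They hold however many replications are run at the $N$ design points. The positive results count design points only; we do not bound the replications needed to classify each point.

The order in Theorem 1 does not depend on normality. If each Kullback–Leibler divergence lies between $c_1x_\ell^2$ and $c_2x_\ell^2$ on $\Theta$, then every efficiency changes by a factor of at most $c_2/c_1$.

Efficiency also determines sample sizes at high confidence. Consider the least $m$ for which the normal law with mean zero and variances $1/(m\beta_\ell)$ gives $K$ probability at least $1-\alpha>1/2$. It lies between $z_\alpha^2C(\beta)$ and $(\sqrt L+\sqrt{2\log(1/\alpha)})^2C(\beta)$, where $z_\alpha$ is the upper normal quantile. The first bound comes from a supporting half-space, and the second from the inscribed ellipsoid and Gaussian concentration. Thus, once $\log(1/\alpha)\ge L$, the data requirement is inflated by a factor of order $1/\operatorname{eff}(\beta)$. We make no such claim for fixed $\alpha$.

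Theorem 2 leaves two cases open: the jump points, and the exact randomized constant for $1<c<3$. In the latter case, it places the constant between $2\sqrt{\lfloor2c\rfloor-1}$ and $2\sqrt{\lfloor2c\rfloor}$.

## A APPENDIX: PROOFS

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Since $K$ is closed and convex and contains the origin, $K=\{x:\langle w,x\rangle\le1\text{ for all }w\in W\}$. The maximum of $\langle w,x\rangle$ over $E(v)$ is $(\sum_\ell w_\ell^2/v_\ell)^{1/2}$. Hence, $rE(v)\subseteq K$ if and only if $r^2C(v)\le1$.

Because $K$ lies in the interior of $\Theta$, for positive $\beta$ the number $2\Gamma(\beta)$ is the largest $r^2$ with $rE(\beta)\subseteq K$. It therefore equals $1/C(\beta)$. If $\beta_\ell=0$, the point at distance $2R$ along axis $\ell$ shows that $\Gamma(\beta)=0$. By homogeneity, $\min_\beta C(\beta)=M$, which gives the formula for the efficiency.

Next, $E(u)\subseteq RB$ gives $u_\ell\ge R^{-2}$, and $B\subseteq K$ gives $M\le L$. The first part of (1) is $C(u)\le1$, and the second follows by Cauchy–Schwarz. ∎

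*Proof of Lemma 2.* Let $v_\ell=(\tau^2+|S|\,1\{\ell\in S\})/L$. By Cauchy–Schwarz, $y_1(x)^2\le L\sum_\ell v_\ell x_\ell^2$. Thus $E(v)\subseteq K$ and $M\le\tau^2+|S|^2/L$. Since $\xi/\sqrt L\in W$, every positive $\beta$ satisfies
$$C(\beta)\ge\frac1L\sum_{\ell\in S'}\frac1{\beta_\ell}\ge\frac{|S'|^2}{L\,\beta(S')}.$$
Now apply Lemma 1. ∎

*Proof of Lemma 3.* If $v\ge u$, then $D(v,T)\subseteq E(v)\subseteq E(u)\subseteq K$.

For the second claim, let $g=(w_\ell/\sqrt{v_\ell})_{\ell\in T}$ and suppose $g\ne0$. Choose a net point $z$ within $\varepsilon$ of $g/\|g\|$. The corresponding point of $D(v,T)$ lies in $K$, so $1\ge\langle g,z\rangle\ge(1-\varepsilon)\|g\|$. ∎

### A.2 Proofs of Propositions 1 and 2

Both proofs use the following coupling. Run the procedure on (2) with $\xi=0$. Let $x^1,x^2,\dots$ be its design points and $\beta^0$ its output. Call $\xi$ *hidden* if $\langle\xi,x^j\rangle\le\tau\|x^j\|$ for all $j$. In that case, the run on $\xi$ with the same random seed makes the same observations and also returns $\beta^0$.

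*Proof of Proposition 1.* Put $\tau=\sqrt{8t}$, $p=\tau/\sqrt L$ and $q=\log(1/p)$. Independently of the seed, let the $\xi_\ell$ be independent, equal to $1$ and $-1$ with probability $p/2$ each and to zero otherwise.

We claim that $\mathrm E e^{z\xi_\ell}\le e^{z^2/q}$ for all real $z$. For $|z|\ge q$, this follows from $|\xi_\ell|\le1$. For $|z|\le q$, the monotonicity of $(\cosh z-1)/z^2$ in $|z|$ and the inequality $1-p\le q$ give
$$\mathrm Ee^{z\xi_\ell}-1=p(\cosh z-1)\le\frac{z^2(1-p)^2}{2q^2}\le\frac{z^2}q.$$
The Chernoff bound now yields $\mathrm P\{\langle\xi,x\rangle>\tau\|x\|\}\le e^{-q\tau^2/4}=p^{2t}$ for every $x$. Since $N\le p^{-t}$, the vector $\xi$ is hidden except with probability at most $p^t\le p$.

By Chebyshev's inequality, $\mathrm P\{|S|<pL/2\}\le4/(pL)\le p$. Outside these two exceptional events, Lemma 2 with $S'=S$ bounds the efficiency by $5\beta^0(S)$. As $\mathrm E\beta^0(S)=p$, the expected efficiency is at most $7p$. A guarantee of $r$ with probability $1/2$ on every instance therefore requires $r\le14p\le40\sqrt{t/L}$. ∎

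*Proof of Proposition 2.* Fix $\eta>0$. Put $\tau=\sqrt t+\eta$, $p=\sqrt{t/L}$ and $h=\log L$. Discard zero design points and normalize the others to unit length, which does not affect whether $\xi$ is hidden.

Let $S_0$ contain each index independently with probability $p$, and let $\sigma_1,\dots,\sigma_L$ be independent uniform signs. The set, the signs and the seed are mutually independent.

*Construction of $\xi$.* Let $A_j=\{\ell:(x^j_\ell)^2>h^{-4}\}$, so that $|A_j|\le h^4$. Let $U$ be the union of those $A_j$ with $|A_j\cap S_0|>t$. Then
$$\mathrm E|U|\le L^ch^4(ph^4)^{t+1}=L^{c-(t+1)/2+o(1)}.$$

For a general procedure with $c<(t+1)/2$, set $S=S_0$. Here $U$ is empty with probability $1-o(1)$.

For a deterministic procedure with $c<(t+2)/2$, set $S=S_0\setminus U$, as in the alteration method (Alon and Spencer 2016). Here $|U|=o(\sqrt L)$ in probability, and $U$ does not depend on the seed.

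In both cases, put $\xi_\ell=\sigma_\ell1\{\ell\in S\}$. Then $\xi$ is independent of the seed, and with probability $1-o(1)$ we have $|A_j\cap S|\le t$ for all $j$.

*The vector $\xi$ is hidden.* On the last event, the coordinates in $A_j$ contribute at most $\sqrt t$ to $\langle\xi,x^j\rangle$. For the other coordinates, let $Q_j=\sum_{\ell\in S_0\setminus A_j}(x^j_\ell)^2$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathrm Ee^{h^4Q_j}\le e^{2ph^4}$. Therefore
$$\mathrm P\{Q_j>h^{-2}\}\le e^{-h^2+2ph^4}.$$
Condition on $S_0$ and the seed, and suppose $Q_j\le h^{-2}$. By Hoeffding's inequality, $\sum_{\ell\in S\setminus A_j}\sigma_\ell x^j_\ell$ exceeds $\eta$ with probability at most $e^{-\eta^2h^2/2}$. Both bounds are $o(L^{-c})$, so $\xi$ is hidden with probability $1-o(1)$.

*The output is inefficient.* Let $J=\{\ell:\beta^0_\ell\le L^{-3/4}\}$ and $S'=S\cap J$. The vector $\beta^0$ is independent of $S_0$, and $|J|\ge L-L^{3/4}$. Hence $|S|/(pL)$ and $|S'|/(pL)$ tend to one in probability.

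Given $\beta^0$, the variable $\beta^0(S_0\cap J)$ has mean at most $p$ and variance at most $pL^{-3/4}=o(p^2)$. It is at least $\beta^0(S')$. By Lemma 2, with probability $1-o(1)$ the efficiency is at most
$$(1+o(1))\frac{\tau^2L+tL}{tL}\,p=(1+o(1))\frac{\tau^2+t}{\sqrt{tL}}.$$
All estimates are uniform over procedures. By averaging, the same bound holds with probability $1-o(1)$ for some fixed $\xi$. Let $\eta\downarrow0$. ∎

### A.3 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* The set $D(v,T)$ depends only on the restriction of $v$ to $T$. There are $\binom{2L}t$ positive integer $t$-tuples with sum at most $2L$. Hence
$$|D|\le(2\log_2R+2)\binom Lt\binom{2L}t5^t\le(2\log_2R+2)(9L/t)^{2t}.$$

Because $E(u)\subseteq K$, the probability vector $u/M$ has LP objective at least $1/M$. So
$$M\sum_\ell\hat\beta_\ell x_\ell^2\ge1\quad\text{for all }x\in D\setminus K.\tag{5}$$
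Since $L/R^2\le M\le L$, some allowed $a$ lies in $[M,2M)$. Let $n_\ell=\lfloor L\hat\beta_\ell\rfloor+1$ and $v=an/L$. This is one of the vectors defining $D$, and $v_\ell>M\hat\beta_\ell$ for all $\ell$.

Every $x\in D(v,T)$ has $\sum_\ell v_\ell x_\ell^2=1$. It therefore violates the inequality in (5), and so lies in $K$. Thus $v$ passes every set of size $t$. Also,
$$\beta_\ell\ge\frac{n_\ell}{2L}=\frac{v_\ell}{2a},\qquad \beta_\ell\ge\frac{\sqrt{n_\ell}}{2L}=\frac{\sqrt{v_\ell}}{2\sqrt{aL}}.$$

Fix $w\in W$, and let $T$ index the $t$ largest values of $w_\ell^2/v_\ell$. By Lemma 3 their sum is at most $4$, so $|w_\ell|\le2\sqrt{v_\ell/t}$ outside $T$. Use the first bound on $\beta_\ell$ inside $T$ and the second outside. With (1), this gives
$$\sum_\ell\frac{w_\ell^2}{\beta_\ell}\le8a+4\sqrt{\frac{aL}t}\,\|w\|_1\le16M+4\sqrt2\,M\sqrt{\frac Lt}\le22M\sqrt{\frac Lt}.$$
Lemma 1 completes the proof. ∎

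*Proof of Theorem 1.* For large $L$, the definition of $t_0$ gives $1\le t_0\le L$ and
$$\log N\le t_0\log(eL/t_0)\le2\log N.$$

If $L/t_0<1024e$, the claimed upper bound exceeds one. Otherwise,
$$2t_0\log(L/(32t_0))\ge t_0\log(eL/t_0)\ge\log N,$$
and Proposition 1 applies with $t=4t_0$.

For the lower bound, use Proposition 3 with $t=\max\{1,\lfloor t_0/100\rfloor\}\ge t_0/200$. If $t=1$, then $|D|=O(L^2\log L)$, which is at most $N$ for large $L$. Otherwise,
$$2t\log(9L/t)\le\frac{t_0}{50}\log\frac{900L}{t_0}\le\frac{7t_0}{50}\log\frac{eL}{t_0}\le0.28\log N,$$
and again $|D|\le N$ for large $L$. Finally, $22\sqrt{200}<320$. ∎

### A.4 Proofs of Lemma 4 and Proposition 4

*Proof of Lemma 4.* Rounding $u$ up gives a candidate that is at most $(1+\varepsilon)u$ and passes every set. Hence $\Phi(v)\le\sqrt{1+\varepsilon}\,\Phi(u)$. By Cauchy–Schwarz,
$$\sum_\ell\sqrt{u_\ell}\le\sqrt{L\,u(H^c)}+\sqrt{|H|M}.$$
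Since $|H|\le\varepsilon^2L$ for large $L$, we obtain
$$\Phi(v)\le\sqrt{(1+\varepsilon)L}\,\Big(\sqrt{u(H^c)}+2\varepsilon\sqrt M\Big)\le2\sqrt{LM}.\tag{6}$$
In particular, $\|v\|_1\le4M/\varepsilon^2$.

Fix $w\in W$ and let
$$X=\Big\{\ell\in H: \frac{w_\ell^2}{v_\ell}>\frac1{(1-\varepsilon)^2t}\Big\}.$$
By Lemma 3, $v$ fails every $t$-subset of $X$. There is no obstruction, so $|X|<s$. We split $\sum_\ell w_\ell^2/\beta_\ell$ into three parts and use one term of (3) for each.

On $H^c$, the last term of (3), the definition of $H$, and (1) give
$$\sum_{\ell\notin H}\frac{w_\ell^2}{\beta_\ell}\le\frac L\varepsilon\cdot\frac M{h\sqrt L}=o(M\sqrt L).$$

Since $v$ passes all singletons, $w_\ell^2/v_\ell\le(1-\varepsilon)^{-2}\le2$ for every $\ell$. On $X$, the middle term of (3) therefore gives
$$\sum_{\ell\in X}\frac{w_\ell^2}{\beta_\ell}\le\frac{2s\|v\|_1}\varepsilon\le\frac{8sM}{\varepsilon^3}=o(M\sqrt L).$$

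On $H\setminus X$, use the first term of (3), followed by (1), (6) and $\sqrt{u(H)u(H^c)}\le M/2$:
$$\sum_{\ell\in H\setminus X}\frac{w_\ell^2}{\beta_\ell}\le\frac{\Phi(v)\sum_{\ell\in H}|w_\ell|}{(1-2\varepsilon)(1-\varepsilon)\sqrt t}\le\frac{\sqrt{1+\varepsilon}\,(\frac12+2\varepsilon)}{(1-2\varepsilon)(1-\varepsilon)}\,M\sqrt{\frac Lt}.$$

Thus $C(\beta)\le(\frac12+O(\varepsilon))M\sqrt{L/t}$ for large $L$, and Lemma 1 applies. ∎

*Proof of Proposition 4.* The scan examines at most $b\lceil L/b\rceil^t=L^{(t+1)/2+o(1)}$ sets, each at a cost of $O(h^t)$ points. For large $L$ we have $tb<s$, so (4) with $A=[L]$ rules out every obstruction. Apply Lemma 4. ∎

### A.5 Proofs of Proposition 5 and Theorem 2

*Proof of Proposition 5.* We proceed in five steps.

*Incumbents fail few tuples.* We use the union bound of Blumer et al. (1987). For large $L$, there are at most $e^{Lh}$ candidates. A candidate with $d(\emptyset)>L^{1-t/2}$ passes all the tuples in Step 1 with probability at most $e^{-Lh^2}$. So with probability $1-o(1)$, every later incumbent satisfies
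$$d(\emptyset)\le L^{1-t/2}<\lambda^{-t},\tag{7}$$
where the second inequality uses $t\ge6$. Condition on such an outcome of Step 1.

*The estimates are accurate.* For a prefix $\mathbf a$ of length $j<t$, define
$$A(\mathbf a)=\{\ell:d(\mathbf a,\ell)\ge\lambda^{j+1-t}\}.$$
By the multiplicative Chernoff bounds, an estimate in Step 2(b) contradicts
$$A(\mathbf a)\subseteq\hat A(\mathbf a)\subseteq\{\ell:d(\mathbf a,\ell)>\lambda^{j+1-t}/4\}\tag{8}$$
with conditional probability at most $e^{-h^2/12}$. There are polynomially many estimates, so (8) holds throughout with probability $1-o(1)$.

Call $\mathbf a$ *light* if $d(\mathbf a)<\lambda^{j-t}$. The average of $d(\mathbf a,\ell)$ over $\ell$ is $d(\mathbf a)$. For a light prefix, Markov's inequality and (8) therefore give $|\hat A(\mathbf a)|\le4L/\lambda$. Hence, whenever a light prefix $\mathbf a$ is collected, a superset of $A(\mathbf a)$ is scanned.

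*Part of an obstruction is scanned.* Call a round *bad* if its incumbent has an obstruction. In a bad round, fix an obstruction $S$ before the tuples are drawn. Call a light prefix *useful* if $|A(\mathbf a)\cap S|\ge s/(4t)$.

The empty prefix is light by (7). In a failed tuple, the entry that follows the longest light prefix $\mathbf a$ belongs to $A(\mathbf a)$. Indeed, the extended prefix either is not light or is the whole tuple, for which $d=1$.

Now draw a tuple uniformly from $S^t$. Consider the event that it has a light prefix $\mathbf a$ that is not useful and is followed by an entry in $A(\mathbf a)$. This event has probability at most $t\cdot\frac1{4t}=\frac14$. A repeated entry has probability at most $t^2/s\le\frac14$ for large $L$. Tuples in $S^t$ with distinct entries are failed, so at least $s^t/2$ tuples are failed and have a useful prefix.

Step 2(a) misses all of these tuples with probability at most $e^{-h^2/2}$. Consequently, with probability $1-o(1)$, each bad round $r$ scans a set $\hat A_r$ that contains at least $s/(4t)$ elements of its obstruction $S_r$.

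*Few rounds are bad.* The sets $S_r\cap\hat A_r$ lie in $H$. By (4), any two of them share at most $tb$ elements. If there were $I=\lceil h^3\rceil$ bad rounds, then
$$h\sqrt L\ge|H|\ge\frac{Is}{4t}-I^2tb\ge\frac{h^2\sqrt L}{4t}-O(h\sqrt L),$$
which is impossible for large $L$. There are $\lceil h^4\rceil$ rounds, so Step 3 selects a round that is not bad with probability $1-o(1)$. Lemma 4 then gives the stated efficiency.

*The design is small.* Steps 1 and 2(a) use at most $L^{t/2+o(1)}$ points. By (7), each round collects at most $L^{1+o(1)}$ prefixes in expectation.

In Step 2(b), the empty prefix costs at most $L^{1+o(1)}\lambda^{t-1}\le L^{5/2+o(1)}$ points. The other prefixes together have expected cost at most
$$L^{2+o(1)}\lambda^{t-2}=L^{7/2-3/t+o(1)}.$$
Both $5/2$ and $7/2-3/t$ are at most $t/2$ when $t\ge6$.

Each scan in Step 2(c) costs at most $O(h^t)\,b\lceil4L/(\lambda b)\rceil^t=L^{t/2-1+o(1)}$ points. The expected total over all rounds is thus at most $L^{t/2+o(1)}$. By Markov's inequality, the total exceeds $L^c$ with probability $o(1)$. ∎

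*Proof of Theorem 2.* For deterministic procedures, take $t=\lfloor2c\rfloor-1\ge1$, so that $(t+1)/2<c<(t+2)/2$. Propositions 2 and 4, with $\varepsilon\downarrow0$, give the limit.

For general procedures, take $t=\lfloor2c\rfloor$, so that $t/2<c<(t+1)/2$. Proposition 2 gives the upper bound. If $c>3$, then $t\ge6$. Run Algorithm 2, but stop and return equal allocation if it would exceed $L^c$ points. Proposition 5, with $\varepsilon\downarrow0$, gives the matching lower bound. ∎
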